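# Transferring Exact Variable Selection from the Full Model to Sparse High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang and Liang (2016) showed that one batch-wise variational update, started with every variable in the model, finds the true variables when each is well separated from the span of the others. For a generic design this separation vanishes once the number of features $p$ exceeds the sample size $n$. We show that the selection power of the full model can still be attained. We study linear regression with Gaussian noise and at most $s$ nonzero coefficients. First, let the noise variance be known. If one design stretches all $2s$-sparse vectors more than another, by any fixed factor above one, then every selector for the second has a counterpart for the first that is consistent wherever the original is. Second, suppose that the rows are i.i.d. with bounded kurtosis in all directions, that $p\to\infty$, and that $s\log(ep/s)=o(n)$. The covariance may be arbitrary, and both it and the noise variance are unknown. Then exact selection is possible if every relevant variable has a population full-model $t$-value of at least $(1+c)(\sqrt{2\log p}+\sqrt{2\log s})$, for any fixed $c>0$. No eigenvalue condition is needed, and the constant is minimax sharp. By contrast, the exact spike-and-slab posterior can fail when the squared $t$-values are of order $s\log(p/s)$. Our procedures establish what is statistically possible; they are not polynomial-time algorithms.

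## 1 Introduction

Suppose that a response depends on $p$ features through
$$Y=X_1\beta_1+\cdots+X_p\beta_p+\sigma\xi,\qquad \xi\sim N(0,1),$$
where at most $s$ coefficients are nonzero. From $n$ observations we wish to find the set of these coefficients exactly. Existing guarantees for correlated features fall into two broad groups.

The first group fits all features at once. The classical example is the $t$-test in the full regression. Huang, Wang and Liang (2016) gave a variational version: their batch-wise algorithm starts with all variables included, and they prove that one update suffices. This argument tolerates poorly conditioned designs and exact collinearity among the irrelevant features. However, their condition (C1) requires each relevant column to lie outside the span of the other columns. For columns in general position, this is impossible when $p>n$.

The second group searches over small submodels, and so allows $p>n$. Its guarantees depend on the smallest eigenvalues of submatrices of the covariance, or of conditional covariances (Wainwright, 2009; Gao and Aragam, 2025). Gao, Tai and Aragam (2023) improved on best subset selection under a weaker condition of this type. The sharp boundary $\sqrt{2\log p}+\sqrt{2\log s}$ for orthogonal designs is given by Butucea et al. (2018); see Ndaoud and Tsybakov (2020) for independent features. In the related problem of neighbourhood selection, Misra et al. (2020) and Kelner et al. (2020) avoid eigenvalue conditions. For general models their bounds need squared $t$-values of order $s\log p$, whereas the full model needs only $\log p$.

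Can the guarantee of the first group be kept when $p\gg n$? The natural benchmark is an ideal full regression whose Gram matrix is $n\Sigma$, where $\Sigma$ is the second-moment matrix of the features. Debiased estimators imitate this regression one coefficient at a time (Javanmard and Montanari, 2014), but that route is limited. With $\Sigma$ unknown, confidence intervals for one coefficient have minimax length of order $n^{-1/2}+s\log p/n$, even when $\Sigma$ is well conditioned (Cai and Guo, 2017).

In this paper we show that exact selection does not suffer this loss. The noise is Gaussian throughout.

1. **Fixed designs** (Theorem 3). Suppose $\sigma$ is known and $\|Av\|^2\le(1-\varepsilon)\|Xv\|^2$ for all $2s$-sparse $v$. If a selector for the design $A$ succeeds with probability $r(\beta)$, then some selector for $X$ succeeds with probability at least $r(\beta)^{1/\varepsilon}$, at all $s$-sparse $\beta$ simultaneously. The matrix $A$ may have rank $p$ although $X$ has rank at most $n$.
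2. **Random designs** (Theorems 4 and 6). Suppose $\sigma$ is known, the rows are i.i.d. with bounded kurtosis, and $s\log(ep/s)=o(n)$. For every covariance and every given class of $s$-sparse vectors, consistency in the ideal regression carries over to the real one, at the cost of an arbitrarily small fraction of the sample. For Gaussian rows the converse also holds. The positive result extends to classes that depend on the unknown $\Sigma$, provided that they do so monotonically through $e^{o(n)}$ nonnegative, concave, homogeneous functions.
3. **The sharp threshold** (Theorem 7 and Proposition 8). Under the same design and sparsity conditions, and with $p\to\infty$, the threshold of the full-model $t$-tests is attained without knowing $\Sigma$ or $\sigma$. Its constant cannot be lowered uniformly over $\Sigma$.

The proofs rest on two ideas. The first is that the posterior entropy of the *support* decreases when a design is expanded on sparse vectors. We prove this with the identity of Guo, Shamai and Verdú (2005). The corresponding fact for the information about the entire signal is the entropic Kneser–Poulsen theorem of Aishwarya and Li (2024). To pass from error probabilities to entropies, we borrow the smoothing argument of Liu, van Handel and Verdú (2020). The second idea is to learn one Gram matrix that the data dominate on sparse vectors, but that is nearly as informative as $n\Sigma$ by many criteria at once. This combines optimality conditions from experimental design (Pukelsheim, 1993) with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007).

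Section 2 describes the procedures, Section 3 states their guarantees, and Section 4 concludes. The proofs are in the appendices.

### 1.1 Notation

We write $S(\beta)$ for the support of $\beta$, and call $\beta$ $k$-sparse if $|S(\beta)|\le k$. The Euclidean norm is $\|\cdot\|$, the positive semidefinite order is $\succeq$, and $X_T$ consists of the columns of $X$ indexed by $T$. Entropy and mutual information are denoted by $H$ and $I(\cdot\,;\cdot)$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

## 2 The Selection Procedures

### 2.1 The Model

We observe $X\in\mathbb R^{n\times p}$ and
$$y=X\beta^*+\sigma\xi,\qquad \xi\sim N(0,I_n),\tag{1}$$
where $\xi$ is independent of $X$. The set $S^*=S(\beta^*)$ has at most $s$ elements, and the bound $s\in\{1,\dots,p\}$ is known.

A *model* is a set of at most $s$ indices. A *selector* maps the response to a probability distribution $q(\cdot\mid y)$ on models. Point estimates and posterior distributions are both examples. For a fixed design $A$ and a known $\sigma$, define the success probability and the minimax error over a class $B$ by
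$$r_q(\beta)=\mathbb E\,q\big(S(\beta)\mid A\beta+\sigma\xi\big),\qquad R(A,B)=\min_q\sup_{\beta\in B}\{1-r_q(\beta)\}.$$
The minimum is attained (Appendix A.2). Following Huang, Wang and Liang, we speak of *frequentist consistency* when $P(\hat S=S^*)\to1$, and of *Bayesian consistency* when $q(S^*)\to1$ in probability.

### 2.2 The Full-Model Experiment

For a $p\times p$ matrix $G\succeq0$, consider the observation $z=G^{1/2}\beta+\sigma\xi$ with $\xi\sim N(0,I_p)$, and write $R[G;B]=R(G^{1/2},B)$. We call the case $G=n\Sigma$ the *full-model experiment*. If $\Sigma$ is invertible, it amounts to knowing $\Sigma$ and observing an estimate with law $N(\beta,\sigma^2(n\Sigma)^{-1})$.

Let
$$\omega_j(G)=\min\{v^TGv:\ v_j=1\},\qquad t_j=\frac{|\beta_j^*|\sqrt{n\,\omega_j(\Sigma)}}{\sigma}.\tag{2}$$
Thus $\omega_j(\Sigma)$ is the residual variance of feature $j$ after linear regression on all the others, and $t_j$ is the population $t$-value of feature $j$ in the full model.

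For $\alpha\in(0,1)$ and $a\in[0,\infty)^p$, let $B_\sigma(a)$ be the set of $s$-sparse $\beta$ such that
$$\frac{|\beta_j|\sqrt{a_j}}{\sigma}\ \ge\ \sqrt{2\log\frac{2p}{\alpha}}+\sqrt{2\log\frac{2|S(\beta)|}{\alpha}}\qquad\text{for all }j\in S(\beta).\tag{3}$$
With $\omega=(\omega_1,\dots,\omega_p)$, we have
$$R[G;B_\sigma(\omega(G))]\le\alpha\qquad\text{for every }G\succeq0.\tag{4}$$
To see this, suppose $\omega_j(G)>0$, and let $u_j$ be the normalized residual of column $j$ of $G^{1/2}$ on the other columns. Then $u_j^Tz\sim N(\beta_j\sqrt{\omega_j(G)},\sigma^2)$. Select those $j$ for which $|u_j^Tz|>\sigma\sqrt{2\log(2p/\alpha)}$, and return $\emptyset$ if there are more than $s$ of them. Since $P(|N(0,1)|>u)\le e^{-u^2/2}$, a false inclusion and a false exclusion each have total probability at most $\alpha/2$.

This rule is close to the first update of Huang, Wang and Liang, with their common variance correction $a_n$ replaced by $\omega_j(G)$.

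### 2.3 The Drawback of the Spike-and-Slab Posterior

One might expect the exact posterior to match (4). It does not, and neither does best subset selection.

**Proposition 1.** *Let $p/s\to\infty$ and $s\log(ep/s)=o(n)$. Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, where*
$$\Sigma=\operatorname{diag}\Big(I_s-\tfrac{1}{s+1}\mathbf 1\mathbf 1^T,\ I_{p-s}\Big),\qquad \beta^*=(b,\dots,b,0,\dots,0)^T$$
*and $\beta^*$ has $s$ nonzero entries. Then $t_j^2=nb^2/(2\sigma^2)$ on $S^*$. If $t_j^2\le s\log(p/s)/100$, the following hold with probability tending to one.*

*(a) Another model of size $s$ has a smaller residual sum of squares than $S^*$.*

*(b) With $\sigma$ known, the posterior probability of $S^*$ is at most $1/2$. This holds for independent $N(0,v_1\sigma^2)$ slabs with every $v_1>0$, and for every model prior that depends only on model size.*

Thus these methods can need squared $t$-values of order $s\log(p/s)$ where (4) needs order $\log p$. Our selectors are also built from posteriors, but their priors depend on the design.

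### 2.4 Algorithm 1: Learning a Gram Matrix

The class $B_\sigma(\omega(n\Sigma))$ is unknown. Its empirical version is useless, since generically $\omega_j(X^TX)=0$ for $p>n$. We therefore look for a substitute for $n\Sigma$.

An *information function* is a map $f$ from the positive semidefinite matrices to $[0,\infty)$ that is concave and satisfies $f(cG)=cf(G)$ for $c\ge0$. Every function $\inf_{v\in V}v^TGv$, with $V\ne\emptyset$, is of this kind. Examples are $\omega_j$, the smallest eigenvalue, and restricted eigenvalues.

From now on, $\varepsilon\in(0,1/14]$ and $\delta\in(0,1/2)$ are accuracy parameters, unless another range is stated. The number $K\ge1$ is the kurtosis bound in condition (A1) below.

> **Algorithm 1.** The inputs are a nonempty compact convex set $\mathcal G$ of positive semidefinite matrices, information functions $f_1,\dots,f_N$, and vectors $x_1,\dots,x_m$.
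>
> Initialize $w_1=\dots=w_N=1$. For $t=1,\dots,m$:
>
> 1. Put $\mu_k=w_k/\sum_l w_l$.
> 2. Find $G_t\in\mathcal G$ and $Q_{t1},\dots,Q_{tN}\succeq0$ such that, for all $G\in\mathcal G$ and all $k$,
> $$f_k(G)\le f_k(G_t)\operatorname{tr}(Q_{tk}G),\qquad \sum_k\mu_k\operatorname{tr}(Q_{tk}G)\le1+\varepsilon.\tag{5}$$
> 3. Update $w_k\leftarrow w_k\{1+(\varepsilon/K)\,x_t^TQ_{tk}x_t\}$.
>
> Return $\hat G=m^{-1}\sum_tG_t$.

Step 2 is a concave maximization that does not use $x_t$. It is derived in Appendix A.1.

### 2.5 Algorithm 2: Selection with Known Variance

Set aside four blocks $I_1,\dots,I_4$ of $m=\lfloor\varepsilon n/4\rfloor$ observations each, and let $I_0$ hold the rest. Write $(X^{(i)},y^{(i)})$ for the data in $I_i$. Let $B(a)$, for $a\in[0,\infty)^N$, be classes of $s$-sparse vectors that increase with each coordinate of $a$.

> **Algorithm 2.**
>
> 1. Form $\mathcal G=\{G\succeq0:\ v^TGv\le(1-\varepsilon)\|X^{(0)}v\|^2\text{ for all }2s\text{-sparse }v\}$.
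> 2. Run Algorithm 1 on the rows of $X^{(1)}$, each multiplied by $\sqrt{(1-\varepsilon)^3n}$.
> 3. Let $\hat a_k$ be $f_k(\hat G)$ rounded down to an integer power of $1-\varepsilon$, or $0$ if $f_k(\hat G)=0$.
> 4. Apply to $y^{(0)}$ a selector that attains $R(X^{(0)},B(\hat a))$, and return its output $q$.

### 2.6 Algorithm 3: Selection with Unknown Variance

We now try a fine grid of noise levels and choose among the results. Put $h=n^{-1/2}$ and $\sigma_l^2=(1+h)^l$ for $l\in\mathbb Z$. For a list $\mathcal L$ of models and a block $I_i$, define
$$V=\min_{T\in\mathcal L}\frac{\mathrm{RSS}_T}{m-\operatorname{rank}X_T^{(i)}},\qquad \kappa=7\sqrt{\frac{\log(|\mathcal L|/\delta)}{m}},$$
$$\mathcal K(\mathcal L,I_i)=\Big\{l:\ \frac{V}{1+\kappa}\le\sigma_l^2\le\frac{(1+h)V}{1-\kappa}\Big\},\tag{6}$$
where $\mathrm{RSS}_T$ is the residual sum of squares of model $T$ in that block.

> **Algorithm 3.** Let $q_l$ be the output of Algorithm 2 at noise level $\sigma_l$, with $f_j=\omega_j$ and the classes $B_{\sigma_l}(a)$ of (3) for $\alpha=\varepsilon\delta^2$. Let $S_l$ be a mode of $q_l$.
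>
> 1. Put $\mathcal K_1=\mathcal K(\text{all models},I_2)$ and $\mathcal L_1=\{S_l:l\in\mathcal K_1\}$.
> 2. Put $\mathcal K_2=\mathcal K_1\cap\mathcal K(\mathcal L_1,I_3)$ and $\mathcal L_2=\{S_l:l\in\mathcal K_2\}$. Keep the value $V$ from this step, and put $u=\sqrt{2\log(|\mathcal L_2|/\delta)}$.
> 3. Compare each pair $T\ne T'$ in $\mathcal L_2$ as follows. Let $j$ be the smallest index in $T\triangle T'$. Let $d$ be the residual of column $j$ of $X^{(4)}$ on the other columns in $T\cup T'$. The model containing $j$ wins if $|d^Ty^{(4)}|>u\sqrt{2V}\,\|d\|$. Otherwise the other model wins.
> 4. Return the model $\hat S$ that wins all its comparisons, and the distribution $q$ among $\{q_l:l\in\mathcal K_2\}$ that gives it the most mass. If there is no such model, return $\emptyset$ and the point mass at $\emptyset$.

### 2.7 Computational Complexity

The set $\mathcal G$ has one semidefinite constraint for each set of $2s$ features, and Step 4 of Algorithm 2 is an infinite-dimensional convex program. We make no claim of efficiency. Kelner et al. (2024) give evidence that negatively spiked covariances, such as the one in Proposition 1, force polynomial-time methods to use on the order of $s^2$ observations.

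## 3 Asymptotic Analysis

We first compare two fixed designs, and then treat random designs. The upper bounds hold in finite samples, so $p$, $s$, $\Sigma$, $\sigma$ and $\beta^*$ may all vary with $n$.

### 3.1 The Fixed Design

Let $X$ and $A$ be matrices with $p$ columns. They may have different numbers of rows.

**Lemma 2.** *Suppose $\|Av\|\le\|Xv\|$ for all $2s$-sparse $v$. Let $\beta$ have any finitely supported prior on $s$-sparse vectors, and let $\xi,\xi'$ be standard normal vectors independent of $\beta$. Then*
$$H\big(S(\beta)\mid X\beta+\sigma\xi\big)\le H\big(S(\beta)\mid A\beta+\sigma\xi'\big).$$

This is not a consequence of data processing. When $A$ has larger rank than $X$, no linear map takes $X\beta$ to $A\beta$ for all sparse $\beta$. The proof uses instead that the posterior mean of $\beta$ within a given model is sparse.

**Theorem 3 (Comparison of Designs).** *Let $\sigma$ be known and $\varepsilon\in(0,1)$. Suppose*
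$$\|Av\|^2\le(1-\varepsilon)\|Xv\|^2\qquad\text{for all }2s\text{-sparse }v.$$
*For every selector $\psi$ for $A$, there is a selector $q$ for $X$ such that*
$$r_q(\beta)\ge r_\psi(\beta)^{1/\varepsilon}\qquad\text{for every }s\text{-sparse }\beta.$$
*In particular $1-r_q(\beta)\le\{1-r_\psi(\beta)\}/\varepsilon$, and $R(X,B)\le R(A,B)/\varepsilon$ for every class $B$ of $s$-sparse vectors.*

The bound involves none of $n$, $p$ and $s$. The selector $q$ is a weak limit of exact posterior distributions under finitely supported priors.

### 3.2 The Random Design

We use two conditions.

**(A1) Condition on the design.** The rows of $X$ are i.i.d. copies of a vector $x$ with $\Sigma=\mathbb E\,xx^T$, and $\mathbb E(v^Tx)^4\le K(v^T\Sigma v)^2$ for all $v$. The bound $K$ is known.

**(A2) Condition on the sample size.** $n\ge CK\varepsilon^{-3}\{s\log(ep/s)+\log(1/\delta)\}$.

Condition (A1) places no restriction on $\Sigma$, which may be singular. Every centred Gaussian design satisfies it with $K=3$.

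**Theorem 4 (Equivalence for Each Covariance).** *Assume (A1) and (A2). Let $\sigma$ be known, and let $B$ be any class of $s$-sparse vectors.*

*(a) The selector $q$ that attains $R(X,B)$ does not use $\Sigma$, and*
$$\sup_{\beta^*\in B}\mathbb E\{1-q(S^*)\}\le\varepsilon^{-1}R[(1-2\varepsilon)n\Sigma;B]+\delta.$$

*(b) Suppose the rows are $N(0,\Sigma)$. If some procedure, which may use $\Sigma$, has expected error at most $\alpha$ throughout $B$, then $R[(1+3\varepsilon)n\Sigma;B]\le2\alpha/\varepsilon$.*

Hence, for Gaussian designs with $s\log(ep/s)=o(n)$, model (1) and the full-model experiment have the same boundary for consistent selection, up to a factor arbitrarily close to one in the sample size. This holds for each covariance separately.

In Theorem 4 the class $B$ must be given. Conditions such as (3) instead describe a class that depends on $\Sigma$. The next lemma allows us to handle them.

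**Lemma 5.** *Let the input vectors of Algorithm 1 be i.i.d., with second-moment matrix $\Gamma\in\mathcal G$ and the kurtosis bound of (A1). If $m\ge2K\varepsilon^{-2}\log(2N/\delta)$, then with probability at least $1-\delta$,*
$$f_k(\hat G)\ge(1-3\varepsilon)f_k(\Gamma)\qquad\text{for all }k=1,\dots,N.$$

The lemma does not say that $f_k(\hat G)$ estimates $f_k(\Gamma)$. It may be much larger. This is harmless, because Theorem 3 applies to every member of the set $\mathcal G$ in Algorithm 2.

**Theorem 6 (Transfer Principle).** *Assume (A1) and (A2), and let $\sigma$ be known. Let $f=(f_1,\dots,f_N)$ be information functions with $n\ge CK\varepsilon^{-3}\log N$. Let $B(a)$ be increasing classes of $s$-sparse vectors such that*
$$R[G;B(f(G))]\le\alpha\qquad\text{for every }G\succeq0.$$
*Then the output of Algorithm 2, which does not use $\Sigma$, satisfies*
$$\mathbb E\{1-q(S^*)\}\le\alpha/\varepsilon+2\delta\qquad\text{whenever}\quad\beta^*\in B\big(f((1-7\varepsilon)n\Sigma)\big).$$

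We now apply this principle to (4), and drop the assumption that $\sigma$ is known.

**Theorem 7 (Frequentist and Bayesian Consistency).** *Assume (A1) and (A2), and put $\Lambda=\log\{\log(ep)/(\varepsilon\delta)\}$. Suppose*
$$t_j\ge(1+8\varepsilon)\Big(\sqrt{2\log p}+\sqrt{2\log|S^*|}\Big)+C\sqrt{\Lambda/\varepsilon}\qquad\text{for all }j\in S^*.\tag{7}$$
*Then Algorithm 3, which uses neither $\Sigma$ nor $\sigma$, satisfies*
$$P(\hat S\ne S^*)\le10\delta,\qquad \mathbb E\{1-q(S^*)\}\le12\delta.$$
*In particular, let $p\to\infty$, $K=O(1)$ and $s\log(ep/s)=o(n)$, and let $\varepsilon=\delta\to0$ slowly enough. For every fixed $c>0$, both kinds of consistency hold uniformly over all designs and parameters with*
$$\min_{j\in S^*}t_j\ge(1+c)\Big(\sqrt{2\log p}+\sqrt{2\log|S^*|}\Big).$$

Conditions (C1) and (C2) of Huang, Wang and Liang give $\omega_j(X^TX)\ge\lambda_{n1}$ on $S^*$, where $\lambda_{n1}$ is the smallest nonzero eigenvalue of $X^TX$. Their rate conditions then make the squared $t$-values of larger order than $\log p$. Under (A1) and (A2), Theorem 7 shows that it is enough to impose their hypotheses on $n\Sigma$, where they no longer conflict with $p>n$.

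The constant is sharp, even for highly correlated features.

**Proposition 8.** *Let $p\to\infty$, $s\le p/2$ and $\log p=o(n)$, and fix $c\in(0,1)$. Let the rows be i.i.d. $N(0,\Sigma)$ with $\Sigma=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$, for any $\lambda=\lambda_n\in(0,1]$. Consider the vectors with $|S^*|=s$ and $\min_{j\in S^*}t_j\ge(1-c)(\sqrt{2\log p}+\sqrt{2\log s})$. On this class the worst-case error of every procedure tends to one, even if $\Sigma$ and $\sigma$ are known.*

The order of (A2) is also necessary at this signal strength when $s\le p^{1-c}$. For $\Sigma=I$ and common $t$-value $t$, the bound of Wang, Wainwright and Ramchandran (2010) requires $n\log(1+st^2/n)$ to be at least of order $s\log(p/s)$. With $t^2=O(\log p)$, this forces $n$ to be at least of order $s\log p$.

## 4 Conclusions

Starting from all variables gives a selection guarantee that involves only the $t$-values of the relevant ones. We have shown that, with Gaussian noise, bounded kurtosis and $s\log(ep/s)=o(n)$, this guarantee remains attainable with its sharp constant when $p\gg n$ and the covariance is arbitrary and unknown. It is one case of a general comparison between designs. Non-Gaussian noise, the regime $n\asymp s\log p$, and the range of covariances for which the threshold can be reached in polynomial time are not settled here.

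## Appendices

### Appendix A. Details of the Algorithms

#### A.1 Step 2 of Algorithm 1

An information function is superadditive and nonnegative, so it is nondecreasing in the order $\succeq$. Let $W$ be the span of the ranges of the members of $\mathcal G$, and let $P_W$ be the projection onto $W$. If $W=\{0\}$, take all matrices to be zero. Otherwise we work in the space of symmetric matrices with range in $W$. By convexity, some member of $\mathcal G$ is positive definite on $W$.

If $f_k(P_W)=0$, then $f_k$ vanishes on $\mathcal G$, and we put $Q_{tk}=0$. The remaining $f_k$ are positive and continuous at matrices that are positive definite on $W$. Summing over these $k$, maximize
$$\sum_k\mu_k\log f_k(G)+\frac{\varepsilon}{p}\log\det{}_W G$$
over the members of $\mathcal G$ that are positive definite on $W$. Each $f_k$ is bounded on $\mathcal G$, so the objective tends to $-\infty$ as $\det_WG\to0$. It is strictly concave, and hence has a unique maximizer $G_t$.

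By the optimality conditions for concave programs (Rockafellar, 1970, Theorems 23.8 and 27.4), there are supergradients $Q_{tk}$ of $\log f_k$ at $G_t$ such that
$$\operatorname{tr}\Big[\Big(\sum_k\mu_kQ_{tk}+\frac\varepsilon pG_t^{+}\Big)(G-G_t)\Big]\le0\qquad(G\in\mathcal G),\tag{8}$$
where $G_t^+$ is the inverse on $W$. By the chain rule, $f_k(G_t)Q_{tk}$ is a supergradient of $f_k$. Thus
$$f_k(G)/f_k(G_t)\le1+\operatorname{tr}\{Q_{tk}(G-G_t)\}$$
for all $G\succeq0$ with range in $W$. Taking $G=0$ and $G=2G_t$ gives $\operatorname{tr}(Q_{tk}G_t)=1$. This proves the first part of (5), and $f_k\ge0$ then gives $Q_{tk}\succeq0$. The second part follows from (8), because $\operatorname{tr}(G_t^+G)\ge0$ and $\operatorname{tr}(G_t^+G_t)\le p$.

#### A.2 Minimax Selectors

Selectors form a convex, weak-$*$ compact, metrizable subset of a finite product of $L^\infty$ spaces. Each map $q\mapsto r_q(\beta)$ is linear and continuous on this set. Hence $R(A,B)$ is attained. By the minimax theorem, it equals the supremum of the Bayes errors over finitely supported priors on $B$.

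All choices in the algorithms can be made measurably. In Algorithm 1, take the supergradients of least total squared norm that satisfy (8). In Algorithm 2, $\hat a$ takes countably many values. For each of them the worst-case error is lower semicontinuous in $(X^{(0)},q)$, so a Borel choice of minimizer exists (Brown and Purves, 1973). We evaluate it at its Lebesgue points.

### Appendix B. Proofs

#### B.1 Results Used from the Literature

**(F1)** (Guo, Shamai and Verdú, 2005.) Let $U$ be a bounded random vector and $\xi$ an independent standard normal vector. With $Y_u=\sqrt u\,U+\xi$,
$$\frac{d}{du}I(U;Y_u)=\tfrac12\,\mathbb E\|U-\mathbb E(U\mid Y_u)\|^2.$$

**(F2)** (Borell, 1982; reverse hypercontractivity.) Let $g\ge0$ be bounded and measurable, and let $\xi,\xi'$ be independent standard normal vectors. For $\varepsilon\in(0,1)$,
$$\mathbb E_\xi\log\mathbb E_{\xi'}\,g\big(\sqrt{1-\varepsilon}\,\xi+\sqrt\varepsilon\,\xi'\big)\ge\varepsilon^{-1}\log\mathbb E\,g(\xi)^\varepsilon.$$

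**(F3)** (Oliveira, 2016.) Let $X'$ have $\ell$ i.i.d. rows in $\mathbb R^k$ that satisfy (A1), and let $\varepsilon\in(0,1)$. If $\ell\ge CK\varepsilon^{-2}\{k+\log(2/\delta)\}$, then with probability at least $1-\delta$, $\|X'v\|^2\ge(1-\varepsilon)\ell\,v^T\Sigma v$ for all $v$.

For rows in $\mathbb R^p$, apply this to every set of $\min(2s,p)$ coordinates. If $\ell\ge CK\varepsilon^{-2}\{s\log(ep/s)+\log(1/\delta)\}$, then with probability at least $1-\delta$,
$$\|X'v\|^2\ge(1-\varepsilon)\ell\,v^T\Sigma v\qquad\text{for all }2s\text{-sparse }v.\tag{9}$$

**(F4)** (Davidson and Szarek, 2001.) An $\ell\times k$ standard Gaussian matrix has norm above $\sqrt\ell+\sqrt k+u$ with probability at most $e^{-u^2/2}$. For Gaussian rows, the same union bound therefore gives the reverse of (9), with $1+\varepsilon$ in place of $1-\varepsilon$.

**(F5)** (Laurent and Massart, 2000.) Each of the events $\chi_k^2\le k-2\sqrt{kx}$ and $\chi_k^2\ge k+2\sqrt{kx}+2x$ has probability at most $e^{-x}$.

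#### B.2 Proof of Lemma 2

Rescale so that $\sigma=1$, take $\xi$ and $\xi'$ independent, and write $S=S(\beta)$. For $u,w\ge0$, let
$$Y=(Y_1,Y_2)=\big(\sqrt u\,X\beta+\xi,\ \sqrt w\,A\beta+\xi'\big),$$
$$J(u,w)=I(S;Y)=I(\beta;Y)-I(\beta;Y\mid S).$$
We must show that $J(1,0)\ge J(0,1)$.

We have $I(\beta;Y)=I(\beta;Y_2)+I(X\beta;Y_1\mid Y_2)$, and the same identity holds conditionally on $S$. Apply (F1) conditionally on $Y_2$, and then conditionally on $(Y_2,S)$. This gives
$$\partial_uJ=\tfrac12\mathbb E\|X\{\beta-\mathbb E(\beta\mid Y)\}\|^2-\tfrac12\mathbb E\|X\{\beta-\mathbb E(\beta\mid Y,S)\}\|^2.$$
By orthogonality of conditional expectations, the right side equals $\tfrac12\mathbb E\|X\{\mathbb E(\beta\mid Y,S)-\mathbb E(\beta\mid Y)\}\|^2$.

Put $\Pi_T=P(S=T\mid Y)$ and $b_T=\mathbb E(\beta\mid Y,S=T)$. A variance is half the mean squared difference of two independent copies, so
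$$\partial_uJ=\tfrac14\,\mathbb E\sum_{T,T'}\Pi_T\Pi_{T'}\|X(b_T-b_{T'})\|^2.$$
The same formula holds for $\partial_wJ$, with $A$ in place of $X$.

The vector $b_T$ vanishes outside $T$. Hence $b_T-b_{T'}$ is $2s$-sparse, and the hypothesis gives $\partial_uJ\ge\partial_wJ$. Since the prior is finite, $J$ and both derivatives are continuous. Therefore $J(u,1-u)$ is nondecreasing on $[0,1]$. ∎

#### B.3 Proof of Theorem 3

**Step 1: from success probability to logarithmic loss.** Consider the observation $z'=A\beta+\sigma\sqrt{1-\varepsilon}\,\xi$, and the selector
$$\bar\psi(T\mid z')=\mathbb E_{\xi'}\,\psi(T\mid z'+\sigma\sqrt\varepsilon\,\xi').$$
Apply (F2) to $g(\xi)=\psi(S(\beta)\mid A\beta+\sigma\xi)$. Since $g^\varepsilon\ge g$,
$$\mathbb E\{-\log\bar\psi(S(\beta)\mid z')\}\le\varepsilon^{-1}\log\{1/r_\psi(\beta)\}=:c(\beta).$$
Observing $z'$ is equivalent to using the design $A/\sqrt{1-\varepsilon}$, to which Lemma 2 applies. Conditional entropy is the smallest attainable expected logarithmic loss. Hence, with $y=X\beta+\sigma\xi$, every finitely supported prior $\pi$ on $s$-sparse vectors satisfies
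$$H_\pi(S\mid y)\le H_\pi(S\mid z')\le\mathbb E_\pi c(\beta).\tag{10}$$

**Step 2: one posterior for finitely many vectors.** Take $s$-sparse vectors $\beta_1,\dots,\beta_M$ with $r_\psi(\beta_k)>0$. For a selector $q$ for $X$, let
$$\ell_k(q)=\mathbb E_{\beta_k}\{-\log q(S(\beta_k)\mid y)\}-c(\beta_k).$$
For a prior $\pi$ on these vectors, let
$$F(\pi)=H_\pi(S\mid y)-\mathbb E_\pi c(\beta)=\min_q\sum_{k:\,\pi_k>0}\pi_k\ell_k(q).$$
The minimum is attained by the posterior. The function $F$ is continuous, and $F\le0$ by (10). Let $\pi^*$ maximize $F$, and let $q^*$ be its posterior.

Fix $k$. For $0<t<1$, let $\pi_t$ be the mixture of $\pi^*$ and the point mass at $\beta_k$, with weights $1-t$ and $t$. Let $q_t$ be its posterior. Then
$$F(\pi^*)\ge F(\pi_t)\ge(1-t)F(\pi^*)+t\,\ell_k(q_t),$$
so $\ell_k(q_t)\le F(\pi^*)\le0$. As $t\to0$, $q_t\to q^*$ pointwise, and Fatou's lemma gives $\ell_k(q^*)\le0$. By Jensen's inequality,
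$$r_{q^*}(\beta_k)\ge e^{-c(\beta_k)}=r_\psi(\beta_k)^{1/\varepsilon}\qquad(k=1,\dots,M).$$

**Step 3: all vectors.** For each $s$-sparse $\beta$, the selectors with $r_q(\beta)\ge r_\psi(\beta)^{1/\varepsilon}$ form a closed subset of the compact set in Appendix A.2. By Step 2, any finitely many of these subsets have a common point. Hence all of them do. The remaining claims follow from $r^{1/\varepsilon}\ge1-(1-r)/\varepsilon$. ∎

#### B.4 Proof of Theorem 4

(a) With probability at least $1-\delta$, (9) holds for $X$. In that case
$$(1-2\varepsilon)n\,v^T\Sigma v\le(1-\varepsilon)\|Xv\|^2$$
for all $2s$-sparse $v$. Apply Theorem 3 conditionally on $X$.

(b) By (F4), with probability at least $1/2$,
$$\|Xv\|^2\le(1+\varepsilon)n\,v^T\Sigma v\le(1-\varepsilon)(1+3\varepsilon)n\,v^T\Sigma v$$
for all $2s$-sparse $v$. Fix a finitely supported prior on $B$. For some $X$ in this event, the conditional error of the procedure, averaged over the prior, is at most $2\alpha$. Apply Theorem 3 with this $X$ in the role of $A$. We obtain a selector for the design $\{(1+3\varepsilon)n\Sigma\}^{1/2}$ with average error at most $2\alpha/\varepsilon$. Now take the supremum over priors and use Appendix A.2. ∎

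#### B.5 Proof of Lemma 5

Put
$$\lambda=\varepsilon/K,\qquad L=\log(2N/\delta),\qquad Z_{tk}=x_t^TQ_{tk}x_t,\qquad \rho_{tk}=\operatorname{tr}(Q_{tk}\Gamma).$$
Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$. Then $\mathbb E_tZ_{tk}=\rho_{tk}$. Writing $Z_{tk}$ as a sum of squares of linear forms and using Minkowski's inequality, we also get $\mathbb E_tZ_{tk}^2\le K\rho_{tk}^2$.

**Upper bound on the weights.** By (5) with $G=\Gamma$, each round multiplies the total weight by at most $1+\lambda(1+\varepsilon)$ in conditional expectation. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t\log(1+\lambda Z_{tk})\le m\lambda(1+\varepsilon)+L\qquad\text{for all }k.\tag{11}$$

**Lower bound on the weights.** Drop the subscripts on $Z$ and $\rho$. By the Cauchy–Schwarz inequality,
$$\rho^2\le\mathbb E_t\frac{Z}{1+\lambda Z}\cdot\mathbb E_t\{Z(1+\lambda Z)\}\le\rho(1+\varepsilon\rho)\,\mathbb E_t\frac{Z}{1+\lambda Z}.$$
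Therefore
$$\mathbb E_t\frac1{1+\lambda Z}\le1-\frac{\lambda\rho}{1+\varepsilon\rho}\le\exp\Big(-\frac{\lambda\rho}{1+\varepsilon\rho}\Big).$$
It follows that $\prod_t(1+\lambda Z_{tk})^{-1}\exp\{\lambda\rho_{tk}/(1+\varepsilon\rho_{tk})\}$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\lambda\sum_t\frac{\rho_{tk}}{1+\varepsilon\rho_{tk}}\le\sum_t\log(1+\lambda Z_{tk})+L\qquad\text{for all }k.\tag{12}$$

**Conclusion.** Since $m\lambda\ge2L/\varepsilon$, (11) and (12) give
$$\frac1m\sum_t\frac{\rho_{tk}}{1+\varepsilon\rho_{tk}}\le1+2\varepsilon.$$
Fix $k$ with $f_k(\Gamma)>0$; for other $k$ there is nothing to prove. Put $b_t=f_k(G_t)/f_k(\Gamma)$, and let $\bar b$ be the average of the $b_t$. By (5), $\rho_{tk}\ge1/b_t$. By Jensen's inequality,
$$\frac1{\bar b+\varepsilon}\le\frac1m\sum_t\frac1{b_t+\varepsilon}\le1+2\varepsilon.$$
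Thus $\bar b\ge1-3\varepsilon$. Concavity gives $f_k(\hat G)\ge\bar b\,f_k(\Gamma)$. ∎

#### B.6 Proof of Theorem 6

The set $\mathcal G$ is closed and convex, and contains $0$. It is bounded because its diagonal entries are bounded. We always have $\hat G\in\mathcal G$ and $B(\hat a)\subset B(f(\hat G))$. So Theorem 3 gives
$$R(X^{(0)},B(\hat a))\le\varepsilon^{-1}R[\hat G;B(f(\hat G))]\le\alpha/\varepsilon.\tag{13}$$

The block sizes satisfy $|I_0|\ge(1-\varepsilon)n$ and $m\ge\varepsilon n/8$. By (9), with probability at least $1-\delta$, the matrix $\Gamma=(1-\varepsilon)^3n\Sigma$ lies in $\mathcal G$. Given $X^{(0)}$, the inputs of Algorithm 1 are i.i.d. with second-moment matrix $\Gamma$. By Lemma 5, there is an event $\mathcal E$ of probability at least $1-2\delta$, depending only on the design, on which
$$\hat a_k\ge(1-\varepsilon)^4(1-3\varepsilon)\,nf_k(\Sigma)\ge(1-7\varepsilon)\,nf_k(\Sigma)\qquad\text{for all }k.\tag{14}$$
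On $\mathcal E$ we therefore have $\beta^*\in B(\hat a)$. The noise is independent of the design, so (13) bounds the conditional error by $\alpha/\varepsilon$. ∎

#### B.7 Proof of Theorem 7

Since $\log p\le s\log(ep/s)$, the argument of B.6 applies with $N=p$, by (4). Neither $\hat a$ nor $\mathcal E$ depends on the grid point $l$.

**Step 1: the correct grid point.** Let $l^*$ satisfy $\sigma^2\le\sigma_{l^*}^2<(1+h)\sigma^2$. By (A2), $h\le\varepsilon$. On $\mathcal E$, (14) gives
$$\frac{|\beta_j^*|\sqrt{\hat a_j}}{\sigma_{l^*}}\ge t_j\sqrt{\frac{1-7\varepsilon}{1+\varepsilon}}\ge\frac{t_j}{1+8\varepsilon}.$$
With $\alpha=\varepsilon\delta^2$, the right side of (3) at $\beta^*$ is at most $\sqrt{2\log p}+\sqrt{2\log|S^*|}+C\sqrt\Lambda$. So (7) gives $\beta^*\in B_{\sigma_{l^*}}(\hat a)$.

Condition on a design in $\mathcal E$. If the noise level were $\sigma_{l^*}$, (13) would give $\mathbb E\{1-q_{l^*}(S^*)\}\le\delta^2$, and hence $P(S_{l^*}\ne S^*)\le2\delta^2$. Put $\nu=\sigma^2/\sigma_{l^*}^2\in[1-h,1]$. At noise level $\sigma_{l^*}$, the likelihood ratio of the true law of $y^{(0)}$ has second moment
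$$\{1-(1-\nu)^2\}^{-|I_0|/2}\le(1-1/n)^{-n/2}\le2.$$
By the Cauchy–Schwarz inequality, at the true noise level,
$$P(S_{l^*}\ne S^*\mid X)\le2\delta,\qquad \mathbb E\{1-q_{l^*}(S^*)\mid X\}\le2\delta\qquad\text{on }\mathcal E.\tag{15}$$

**Step 2: the two lists.** Let $\mathcal L$ be a list that is independent of the block used in (6). By (A2), $m\ge2s$ and $\kappa\le1/2$.

Suppose $S^*\in\mathcal L$. Given the design, each $\mathrm{RSS}_T/\sigma^2$ is noncentral chi-squared with at least $m/2$ degrees of freedom. It is stochastically at least as large as the central variable, and it is central for $T=S^*$. By (F5) with $x=\log(|\mathcal L|/\delta)$, with probability at least $1-2\delta$,
$$(1-\kappa)\sigma^2\le V\le(1+\kappa)\sigma^2.\tag{16}$$
In that case $l^*$ belongs to the set (6).

The size of the set (6) is always at most
$$2+6\kappa\sqrt n\le C\sqrt{\log(|\mathcal L|/\delta)/\varepsilon}.$$
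There are at most $2^p$ models. Using this bound twice, we get
$$|\mathcal L_1|\le C\sqrt{\frac{p+\log(1/\delta)}{\varepsilon}},\qquad |\mathcal L_2|\le C\sqrt{\frac{\log\{ep/(\varepsilon\delta)\}}{\varepsilon}}.$$
Consequently $u\le C\sqrt\Lambda$.

Combine $\mathcal E$, (15), and (16) for the blocks $I_2$ and $I_3$. With probability at least $1-8\delta$,
$$l^*\in\mathcal K_2,\qquad S_{l^*}=S^*,\qquad \sigma^2\le2V\le3\sigma^2.$$

**Step 3: the comparisons.** Condition on the blocks $I_0,\dots,I_3$ and on this event. With probability at least $1-\delta$, (9) holds for $X^{(4)}$; condition on such a design.

Consider the comparison of $S^*$ with another model $T\in\mathcal L_2$. The residual $d$ is orthogonal to every column in $S^*\setminus\{j\}$, so
$$d^Ty^{(4)}=\beta_j^*\|d\|^2+\sigma\|d\|\,\zeta,\qquad\zeta\sim N(0,1).$$
If $j\notin S^*$, then $S^*$ wins whenever $|\zeta|\le u$. If $j\in S^*$, then (9) gives $\|d\|^2\ge m\,\omega_j(\Sigma)/2$. By (7),
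$$|\beta_j^*|\,\|d\|/\sigma\ge t_j\sqrt\varepsilon/4\ge3u.$$
Since $3u-u>\sqrt3\,u$, again $S^*$ wins whenever $|\zeta|\le u$.

Each comparison is therefore lost with probability at most $\delta/|\mathcal L_2|$. In total, with probability at least $1-10\delta$, we have $\hat S=S^*$ and $l^*\in\mathcal K_2$. On this event $q(S^*)\ge q_{l^*}(S^*)$. The event lies within $\mathcal E$, so (15) gives $\mathbb E\{1-q(S^*)\}\le12\delta$.

For the last assertion, let $\varepsilon=\delta\to0$ so slowly that (A2) holds and $\Lambda/\varepsilon=o(\log p)$. ∎

#### B.8 Proof of Proposition 8

Take $\sigma=1$, and put $\tau=\sqrt{2\log p}+\sqrt{2\log s}$. Draw $S^*$ uniformly among the sets of size $s$, and let $\beta^*=b\mathbf 1_{S^*}$ with $b\sqrt{n\lambda}=(1-c)\tau$. Since $\omega_j(\Sigma)\ge\lambda$, this vector lies in the stated class. The Bayes rule minimizes $\|y-bX\mathbf 1_T\|$ over $|T|=s$, and it suffices to show that this rule fails.

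Write the columns as $X_k=\sqrt\lambda\,Z_k+\sqrt{1-\lambda}\,Z_0$, with independent standard normal vectors $Z_0,\dots,Z_p$. Given $\xi$, the variables $g_k=Z_k^T\xi/\|\xi\|$ are i.i.d. $N(0,1)$. They are independent of the components of the $Z_k$ orthogonal to $\xi$.

Let $i$ minimize $g_k$ over $S^*$, and let $j$ maximize it over the other features. Then $g_j-g_i=\tau+O_P(1)$, and
$$\|Z_i-Z_j\|^2=(g_i-g_j)^2+2\chi^2_{n-1}=2n\{1+o_P(1)\}.$$
Exchanging $i$ for $j$ changes the squared residual norm by
$$-2b\sqrt\lambda\,\|\xi\|(g_j-g_i)+b^2\lambda\|Z_i-Z_j\|^2=2(1-c)\tau^2\{-c+o_P(1)\}.$$
This is negative with probability tending to one. ∎

#### B.9 Proof of Proposition 1

Take $\sigma=1$, and write $S=S^*$ and $L=\log(p/s)$. The first block of $\Sigma$ has inverse $I_s+\mathbf 1\mathbf 1^T$, so $\omega_j(\Sigma)=1/2$ on $S$. It has one eigenvalue $1/(s+1)$, and its other eigenvalues equal one. Also $\beta^{*T}\Sigma\beta^*\le b^2$.

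Let $P_U$ be the projection onto the span of $X_U$, and put $G_U=X_U^TX_U$. The following statements hold with probability tending to one.

1. We have $\|X\beta^*\|^2\le2nb^2\le4sL/100$ and $\|P_S\xi\|^2\le sL/100$. Hence $\|P_Sy\|^2\le sL/10$.
2. Given $y$, the variables $X_k^Ty/\|y\|$ for $k>s$ are i.i.d. $N(0,1)$. The expected number whose square exceeds $L$ is of order $se^{L/2}/\sqrt L$, which is of larger order than $s$. So there is a set $T$ of $s$ such indices. Since $\|y\|^2\ge n/2$, it satisfies $\|X_T^Ty\|^2\ge nsL/2$.
3. By (9) and (F4), $G_T\preceq2nI$ and $n\Sigma_{SS}/2\preceq G_S\preceq2nI$.

Up to a constant, twice the log marginal likelihood of a model $U$ is
$$F_U-\log\det(I+v_1G_U),\qquad F_U=y^TX_U(G_U+I/v_1)^{-1}X_U^Ty.$$
Put $g=nv_1/(1+nv_1)$. The three statements give $F_T\ge gsL/4$ and $F_S\le2g\|P_Sy\|^2\le gsL/5$. Letting $v_1\to\infty$ proves (a).

For $0<a\le1$,
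$$\log\frac{1+2nv_1}{1+anv_1}\le\frac{2g}{a}.$$
Apply this $s-1$ times with $a=1/2$, and once with $a=1/\{2(s+1)\}$. We obtain
$$\log\det(I+v_1G_T)-\log\det(I+v_1G_S)\le8gs.$$
Twice the log Bayes factor of $T$ against $S$ is thus at least $gs(L/20-8)$. Once $L>160$, this is positive for every $v_1>0$. The two models have equal prior probability, which proves (b). ∎
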